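\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rs}{R^{\mathrm{set}}_k}
\newcommand{\Ra}{R^{\mathrm{ad}}_k}

\title{Boosted Greedy Sensor Selection\\ with Relative Error Bounds on the Bayes Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensors are usually selected by maximizing information gain, but they are judged by the loss of the predictions made from them. We present \emph{boosted greedy selection}, which bounds this loss directly. We assume an explicit model with $N$ hidden states and arbitrarily noisy sensors that are conditionally independent given the state. The loss may be the misclassification of any function of the state, or a fixed power of a metric, scaled to $[0,1]$. For every fixed $\epsilon>0$, in time polynomial in the model size and $1/\delta$, our method selects $O(k\log(N/\delta))$ sensors. With high probability, their expected loss is at most $1+\epsilon$ times that of the best $k$ sensors, plus $\delta$. An adaptive version satisfies the same bound against the best adaptive policy. In contrast, maximizing information gain can require $\Omega(k/\delta)$ sensors. For $\delta=1/(4N)$ our logarithmic factor is optimal up to a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also obtain such bounds for mean squared error, for the conditional entropy of any function of the state, and for the probability of ever making a mistake in closed-loop tracking from a known initial state.
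\end{abstract}

\section{Introduction}

The \emph{Bayes risk} of a set of sensors is the expected loss of the best decision that can be made from their readings. An agent that can afford only $k$ of its $n$ sensors would like to minimize this risk. However, sensors that are useless separately can be decisive together. The reduction in risk is therefore not submodular, and the classical guarantee for greedy maximization \citep{nwf} does not apply.

The usual remedy is to maximize \emph{information gain} about the hidden state, which is submodular when the sensors are conditionally independent \citep{kg}. \citet{swo} make this approach practical for tracking by running greedy maximization on confidence bounds. Their PAC guarantee concerns information about a person's position and velocity, while their experiments count correct predictions of the position. Unfortunately, the first quantity controls the second poorly. There are instances in which $k$ sensors predict perfectly, yet the most informative $\Omega(k/\delta)$ sensors err with probability $\delta$.

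Logarithmic guarantees for the prediction error itself are known for noiseless sensors \citep{gkr}. With noise, the closest result that we know is due to \citet{chk}. It requires binary sensors with state-independent noise, loses four logarithmic factors and a factor depending on the noise level, and compares only with benchmarks whose error is much smaller than the error achieved.

In this paper, we present \emph{boosted greedy selection}, which has none of these restrictions. Suppose that the model is given explicitly, has $N$ states, and has conditionally independent sensors. For classification of any function of the state, our method uses
\[
O\!\left(\frac{k}{\epsilon^2}\log\frac{2N}{\delta}\right)\ \text{ sensors to achieve }\quad
\text{risk}\le(1+\epsilon)\cdot\text{optimal risk with $k$ sensors}+\delta .
\]
This holds for fixed sets of sensors, and for adaptive policies compared with the best adaptive policy. With a higher power of $1/\epsilon$, it holds for every loss in $[0,1]$ that is a fixed power of a metric, such as distance or squared distance (Theorem~\ref{th:main}). Since $\delta$ appears only inside the logarithm, the bound remains useful when the optimal risk is very small.

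The method is a form of boosting in which the states play the role of training examples. In each round, either the reweighted belief admits a decision about as good as the benchmark's, or some sensor is informative about the heavily weighted states. A single potential accounts for both kinds of progress. The scores that are maximized have bounded, unbiased estimators, so ordinary confidence bounds apply to them.

We also show, under standard complexity assumptions, that the logarithmic factor is necessary when $\delta=1/(4N)$, and that the result for fixed sets does not extend to arbitrary losses. Finally, we apply the method to estimation and tracking.

\section{Background}

Let $\X=\{1,\dots,n\}$ be a set of sensors and let $S$ be a hidden state with prior belief $b$ on $N$ values. Sensor $i$ has one reading $Z_i$, in a finite alphabet, with distribution $W_i(\cdot\mid s)$ given $S=s$. Repeated measurements can be modeled by copies of a sensor. We write $Z_\A=(Z_i)_{i\in\A}$ and $x_+=\max\{x,0\}$.

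\begin{assumption}\label{as:ci}
The readings are independent given $S$. The prior $b$ and the tables $W_i$ are part of the input.
\end{assumption}

Under Assumption~\ref{as:ci}, $I(S;Z_\A)$ is submodular and at most $\ln N$. This gives a weak bound on risk by a standard conditioning argument, as in \citet{rt}. Among $K$ greedy steps, one has marginal gain at most $(\ln N)/K$. At that step, any $k$ further sensors carry at most $k(\ln N)/K$ additional information. By Pinsker's inequality, they reduce the risk of a loss in $[0,1]$ by at most $\sqrt{k(\ln N)/(2K)}$. Making this smaller than $\delta$ costs a factor polynomial in $1/\delta$, which is the cost we wish to avoid.

In place of entropy, we use the \emph{squared Hellinger distance}
\[
h(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}\ \in[0,1].
\]

\section{Problem Setting}

After reading its sensors, the agent takes an action $a$ from a finite set $\D$ and pays $\ell(S,a)\in[0,1]$. The table $\ell$ is part of the input. For a \emph{mixed action} $\lambda$, i.e., a distribution on $\D$, we write $\ell(s,\lambda)=\E_{a\sim\lambda}\ell(s,a)$. The Bayes risk of a set is
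\[
R(\A)=\E\Big[\min_{a}\E[\ell(S,a)\mid Z_\A]\Big].
\]
We consider two benchmarks. The first is $\Rs=\min_{|\B|\le k}R(\B)$. The second, $\Ra$, is the least risk of a \emph{policy} that reads at most $k$ sensors one at a time, choosing each in light of the earlier readings. Both optima are attained without randomization.

We call $\ell$ a \emph{metric loss with exponent $q\ge1$} if
\[
\ell(s,a)=d(c(s),a)^q,
\]
where $d\le1$ is a metric on $\D$ and $c(s)\in\D$ is the \emph{target} in state $s$. The special case $\ell(s,a)=\mathbf 1[a\ne c(s)]$ is the \emph{classification loss}. The readings need not be independent given the target.

To see why information gain is inadequate, let the state consist of a group and an independent fair bit. There are $k$ relevant groups, each of probability $1/(k(2M+1))$, and $kM$ irrelevant groups, each twice as likely. The target is the bit in a relevant group and $0$ otherwise. Each group has one sensor. This sensor always reports the group, and it also reports the bit when the group is its own. The $k$ sensors of the relevant groups classify perfectly. However, both greedy and exact maximization of information gain spend a budget of $kM$ on the irrelevant groups, and so err with probability $1/(4M+2)$.

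\section{Method}

In this section, we define boosted greedy selection for an arbitrary loss in $[0,1]$. It has parameters $\epsilon,\delta,\gamma\in(0,1]$, where $\gamma$ is a \emph{margin} that we later choose according to the loss. Set
\begin{equation}\label{eq:par}
\kappa=\frac{\epsilon}{6k},\qquad
\beta=\frac{\delta}{4\sqrt N},\qquad
K=\Big\lceil\frac{7k}{\epsilon\gamma}\ln\frac1\beta\Big\rceil,\qquad
\eta=\frac{\delta}{4K}.
\end{equation}
Losses of very different sizes can matter at once, so we work at several scales. For $j=0,\dots,\lceil\log_2(1/\delta)\rceil$, let $\sigma_j=2^{-j}$ and $\ell_j=\min\{\ell,\sigma_j\}$.

The method maintains the posterior belief $p$ and, at each scale, the normalized loss $u_j(s)$ that its earlier trial actions would have incurred in state $s$. For each state with $p(s)>0$, define
\begin{equation}\label{eq:m}
m_j(s)=\frac{\beta\,(1+\kappa)^{u_j(s)}}{\sqrt{p(s)}} .
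\end{equation}
This quantity is large if the trial actions have served $s$ badly or if the posterior neglects $s$. Algorithm~\ref{alg:score} caps these numbers so that each state has total weight at most one. It then picks the best trial action at each scale, and it scores each sensor by how far the heavily weighted states lie from the sensor's predictive distribution. Sums over $s$ range over the support of $p$, and ties are broken by a fixed rule.

\begin{algorithm}
\caption{$\mathtt{score}(p,u,\A)$}\label{alg:score}
\begin{algorithmic}
\For{each $s$ with $p(s)>0$}
\State $y^*(s)\gets$ the least $y\ge0$ with $\sum_j m_j(s)e^{-y/\sigma_j}\le1$
\State find $y(s)\in[y^*(s),y^*(s)+\eta]$ by bisection
\State $\omega_j(s)\gets m_j(s)e^{-y(s)/\sigma_j}$ for each $j$
\EndFor
\State $a_j\gets\argmin_{a\in\D}\sum_s p(s)\,\omega_j(s)\,\ell_j(s,a)$ for each $j$
\For{$i\in\X\setminus\A$}
\State $\nu_i\gets\sum_s p(s)W_i(\cdot\mid s)$, \quad $h_i(s)\gets h(W_i(\cdot\mid s),\nu_i)$ for each $s$
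\State $g_i\gets\sum_s p(s)\,h_i(s)\sum_j\sigma_j\omega_j(s)$
\EndFor
\State return $(a_j)$ and $(g_i)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{$\mathtt{boosted\mbox{-}greedy}(k,\epsilon,\delta,\gamma)$}\label{alg:main}
\begin{algorithmic}
\State $\A\gets\emptyset$, \quad $p\gets b$, \quad $u\gets0$
\For{$t=1$ to $K$}
\State $(a_j),(g_i)\gets\mathtt{score}(p,u,\A)$
\State $u_j(s)\gets u_j(s)+\ell_j(s,a_j)/\sigma_j$ for all $j$ and $s$
\If{$\A\ne\X$}
\State \emph{adaptive mode:} choose $i\notin\A$ maximizing $g_i$
\State \emph{set mode:} choose $i\notin\A$ maximizing $\E[g_i]$ to within $\eta$
\State add $i$ to $\A$ and condition $p$ on $Z_i$
\EndIf
\EndFor
\State take the Bayes action for $p$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} shows the main loop. In \emph{adaptive mode}, it is a deterministic policy that works with the actual readings. Counting arithmetic operations on reals, its running time is polynomial in the input size, $K$ and $\log(1/\delta)$.

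In \emph{set mode}, no sensor is read while $\A$ is being chosen. The quantities $p$, $u$ and $g_i$ are then functions of $Z_\A$. Simulating $S$ and $Z_\A$ and replaying the earlier rounds gives an unbiased sample of $g_i\in[0,1]$. By Hoeffding's inequality, $\lceil2\eta^{-2}\ln(2nK/\xi)\rceil$ fresh samples per round make all $K$ choices $\eta$-optimal with probability at least $1-\xi$. Hoeffding's inequality is applicable here although entropy has no unbiased estimator \citep{pan}. Its confidence bounds can also be used to prune sensors early, as in the $\mathtt{pac\mbox{-}max}$ routine of \citet{swo}.

\section{PAC Bounds}

In this section, we analyze Algorithm~\ref{alg:main} for an arbitrary loss. For a positive vector $m$, define the potential
\[
\Psi(m)=\min_{y\ge0}\Big\{y+\sum_j\sigma_jm_je^{-y/\sigma_j}\Big\}.
\]
The expression in braces is convex in $y$, with derivative $1-\sum_jm_je^{-y/\sigma_j}\le1$. Its minimizer is therefore the value $y^*$ in Algorithm~\ref{alg:score}, and
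\begin{equation}\label{eq:cap}
\sum_j\omega_j(s)\le1,\qquad y(s)+\sum_j\sigma_j\omega_j(s)\le\Psi(m(s))+\eta .
\end{equation}
Furthermore, $e^x\ge x$ implies
\begin{equation}\label{eq:low}
\Psi(m)\ge(\sigma_j\ln m_j)_+\quad\text{for every }j .
\end{equation}

Let $H$ denote the \emph{history} at the start of a round, i.e., the sensors in $\A$ and their readings. Given $H$, the state has distribution $p$. Given $H$ and $S=s$, the other readings are independent with distributions $W_i(\cdot\mid s)$. Write
\[
\rho=\sum_j\sum_sp(s)\,\omega_j(s)\,\ell_j(s,a_j)
\]
for the weighted loss of the round's trial actions. We first show that this loss raises the potential and that the selected sensor lowers it.

\begin{lemma}\label{lem:step}
If sensor $i$ is added in a round, and $m'$ is the value of \eqref{eq:m} after that round, then
\[
\E[\Psi(m'(S))\mid H]\le\E[\Psi(m(S))\mid H]+\kappa\rho-g_i+\eta .
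\]
If no sensor is added, the same holds with $0$ in place of $g_i$.
\end{lemma}

\begin{proof}
Fix $s$ with $p(s)>0$. By Bayes' rule, the new posterior is $p'(s)=p(s)W_i(Z_i\mid s)/\nu_i(Z_i)$, so
\[
\E\Big[\sqrt{p(s)/p'(s)}\ \Big|\ H,S=s\Big]=\sum_z\sqrt{W_i(z\mid s)\,\nu_i(z)}=1-h_i(s).
\]
Since $(1+\kappa)^x\le1+\kappa x$ for $x\in[0,1]$,
\[
\E[m'_j(s)\mid H,S=s]\le m_j(s)\Big(1+\frac{\kappa\,\ell_j(s,a_j)}{\sigma_j}-h_i(s)\Big).
\]
We bound the minimum defining $\Psi(m'(s))$ by its value at the old $y(s)$. Using \eqref{eq:cap},
\[
\E[\Psi(m'(s))\mid H,S=s]\le\Psi(m(s))+\eta+\kappa\sum_j\omega_j(s)\ell_j(s,a_j)-h_i(s)\sum_j\sigma_j\omega_j(s).
\]
Averaging over $s\sim p$ gives the result. If no sensor is added, the argument applies with $h_i(s)=0$.
\end{proof}

Next, we need to compare a policy's behavior on real readings with its behavior on readings that do not depend on the state. The following is a one-sided form of the approximate subadditivity of Hellinger distance \citep{jay}. We include a direct proof.

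\begin{lemma}\label{lem:change}
Fix $s$ with $p(s)>0$ and a deterministic policy that reads distinct sensors outside $\A$. Let $P_s$ be the distribution of its transcript when readings are drawn from $W_i(\cdot\mid s)$, and let $Q$ be the distribution when they are drawn independently from $\nu_i$. Let $\theta_i$ be the probability under $Q$ that it reads sensor $i$. Then, for every $\zeta>0$ and every function $f$ of the transcript with values in $[0,1]$,
\[
\E_Qf\le(1+\zeta)\,\E_{P_s}f+2(1+1/\zeta)\sum_i\theta_ih_i(s).
\]
\end{lemma}

\begin{proof}
Let $L$ be the likelihood ratio of $P_s$ to $Q$ for the readings so far, and let $\varphi(L)=(1-\sqrt L)_+^2$. Initially $\varphi(L)=0$. Reading sensor $i$ multiplies $L$ by a factor $X$ which, under $Q$ and given the past, satisfies $\E X=1$ and $\E\sqrt X=1-h_i(s)$. If $L\le1$, then
\[
\E\varphi(LX)\le\E(1-\sqrt{LX})^2=\varphi(L)+2\sqrt L\,h_i(s)\le\varphi(L)+2h_i(s).
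\]
If $L>1$, then, because $\varphi$ is non-increasing,
\[
\E\varphi(LX)\le\E(1-\sqrt X)^2=2h_i(s).
\]
Summing over the readings, the final ratio satisfies $\E_Q\varphi(L)\le2\sum_i\theta_ih_i(s)$.

We also have
\[
1\le(1+\zeta)L+(1+1/\zeta)\varphi(L).
\]
This is trivial for $L>1$. For $L\le1$, it follows by applying $(x+x')^2\le(1+\zeta)x^2+(1+1/\zeta)x'^2$ to $x=\sqrt L$ and $x'=1-\sqrt L$. Multiply this inequality by $f$, take expectations under $Q$, and use $\E_Q[Lf]=\E_{P_s}f$ and $f\le1$.
\end{proof}

We can now show that the trial actions are nearly as good as the benchmark unless some sensor has a large score.

\begin{lemma}\label{lem:bench}
Let a deterministic policy read at most $k$ sensors and then take action $a^*$, viewed as a function of $Z_\X$. For every history $H$ there are numbers $\theta_i\ge0$, $i\notin\A$, with $\sum_i\theta_i\le k$ and
\[
\kappa\rho\le\kappa\Big(1+\frac\epsilon2\Big)\E[\ell(S,a^*)\mid H]+\frac1k\sum_{i\notin\A}\theta_ig_i .
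\]
If the policy always reads the same set $\B$, then $\theta_i=\mathbf 1[i\in\B]$.
\end{lemma}

\begin{proof}
Fix the readings of the sensors in $\A$ at their values in $H$. What remains of the policy reads at most $k$ sensors outside $\A$. Define $Q$ and $\theta_i$ for it as in Lemma~\ref{lem:change}, and note that neither depends on $s$.

Apply Lemma~\ref{lem:change} with $\zeta=\epsilon/2$ and $f=\ell_j(s,a^*)/\sigma_j$. Multiply by $p(s)\omega_j(s)\sigma_j$ and sum over $s$ and $j$. By the choice of $a_j$, the left side is
\[
\E_Q\sum_j\sum_sp(s)\,\omega_j(s)\,\ell_j(s,a^*)\ \ge\ \rho .
\]
Since $\ell_j\le\ell$ and $\sum_j\omega_j(s)\le1$, the right side is at most
\[
(1+\epsilon/2)\,\E[\ell(S,a^*)\mid H]+2(1+2/\epsilon)\sum_{i\notin\A}\theta_ig_i .
\]
Finally, $2(1+2/\epsilon)\kappa=(\epsilon+2)/(3k)\le1/k$.
\end{proof}

Let $\lambda_j$ be the uniform mixture of the $K$ trial actions at scale $j$. It depends on the readings but not otherwise on the state. Define the \emph{excess loss}
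\begin{equation}\label{eq:ex}
\mathrm{ex}(s)=\max_j\big(\ell_j(s,\lambda_j)-\gamma\sigma_j\big)_+ .
\end{equation}

\begin{theorem}\label{th:margin}
Under Assumption~\ref{as:ci}, for every loss in $[0,1]$, Algorithm~\ref{alg:main} satisfies
\[
\E[\mathrm{ex}(S)]\le(1+\epsilon)R^*+\delta .
\]
In adaptive mode, this holds with $R^*=\Ra$. In set mode, it holds with $R^*=\Rs$ whenever all choices are $\eta$-optimal, and hence with probability at least $1-\xi$ over the simulations.
\end{theorem}

\begin{proof}
Let $\Phi_t=\E\Psi(m(S))$ after $t$ rounds. Taking $y=0$,
\[
\Phi_0\le\beta\sum_j\sigma_j\sum_s\sqrt{b(s)}\le2\beta\sqrt N=\delta/2 .
\]
Apply Lemma~\ref{lem:bench} to the optimal benchmark. In adaptive mode, $\frac1k\sum_i\theta_ig_i$ is at most the score of the chosen sensor for every history. In set mode, the $\theta_i$ are constants, so the expectation of this sum is at most the expected score of the chosen sensor plus $\eta$. If $\A=\X$, the sum is zero. In every case, Lemma~\ref{lem:step} gives
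\[
\Phi_{t+1}\le\Phi_t+\kappa(1+\epsilon/2)R^*+2\eta,
\]
and so $\Phi_K\le\delta+K\kappa(1+\epsilon/2)R^*$.

Let $\Lambda=K\ln(1+\kappa)$. Since $\ln(1+\kappa)\ge\kappa/(1+\kappa/2)$ and $\kappa\le\epsilon/6$, the choices \eqref{eq:par} give
\[
\Lambda\ge\frac1\gamma\ln\frac1\beta\ge1,\qquad\frac{K\kappa}{\Lambda}\le1+\frac\epsilon{12}.
\]
After the last round, $\sigma_ju_j(s)=K\ell_j(s,\lambda_j)$. As $p(s)\le1$, it follows from \eqref{eq:m} that
\[
\sigma_j\ln m_j(s)\ge\Lambda\,\ell_j(s,\lambda_j)-\sigma_j\ln(1/\beta)\ge\Lambda\big(\ell_j(s,\lambda_j)-\gamma\sigma_j\big).
\]
By \eqref{eq:low}, $\Lambda\,\E[\mathrm{ex}(S)]\le\Phi_K$. Dividing by $\Lambda$ and using $(1+\epsilon/2)(1+\epsilon/12)\le1+\epsilon$ yields the result.
\end{proof}

Theorem~\ref{th:margin} forgives a loss of $\gamma\sigma_j$ at each scale. For a general loss, we would have to take $\gamma$ as small as $\delta$ to make up for this. In the next section, we show that for metric losses $\gamma$ can be chosen independently of $\delta$.

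\section{Metric Loss Bounds}

We now convert arbitrary mixed actions $(\lambda_j)$ into one mixed action whose loss is close to $\mathrm{ex}(s)$ in every state simultaneously. The conversion is needed only in the analysis, since the Bayes action is at least as good as its result.

\subsection{Classification}

\begin{lemma}\label{lem:class}
For the classification loss and $\gamma<1/2$, there is a mixed action $\lambda$ with $\ell(s,\lambda)\le\mathrm{ex}(s)/(1-2\gamma)$ for all $s$.
\end{lemma}

\begin{proof}
Let $\pi(a)=\min\{1,(\lambda_0(a)-\gamma)_+/(1-2\gamma)\}$. If at most one action has $\lambda_0(a)>\gamma$, then clearly $\sum_a\pi(a)\le1$. If at least two do, then $\sum_a(\lambda_0(a)-\gamma)_+\le1-2\gamma$, and again $\sum_a\pi(a)\le1$. Hence some distribution $\lambda$ satisfies $\lambda\ge\pi$. For $a=c(s)$,
\[
\ell(s,\lambda)\le1-\pi(a)\le\frac{(1-\lambda_0(a)-\gamma)_+}{1-2\gamma}\le\frac{\mathrm{ex}(s)}{1-2\gamma}.\qedhere
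\]
\end{proof}

\subsection{Powers of a Metric}

\begin{lemma}\label{lem:metric}
Let $\ell$ be a metric loss with exponent $q$, let $0<\zeta\le1/(2q+6)$, and let $\gamma=(\zeta/2)^{q+2}$. There is a mixed action $\lambda$ with
\[
\ell(s,\lambda)\le(1+C_q\zeta)\big(\mathrm{ex}(s)+\delta\big)\quad\text{for all }s,
\]
where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
Write $Y(s)=\mathrm{ex}(s)+\delta$. Given any $\sigma\ge\delta$, take the smallest $\sigma_j\ge\min\{\sigma,1\}$ and put $\lambda^\sigma=\lambda_j$. Then $\sigma_j\le2\sigma$ and $\min\{\ell,\sigma\}\le\ell_j$, so by \eqref{eq:ex},
\begin{equation}\label{eq:scale}
\E_{a\sim\lambda^\sigma}\min\{\ell(s,a),\sigma\}\le Y(s)+2\gamma\sigma\quad\text{for all }s .
\end{equation}
Let $s_0$ minimize $Y$, and put $Y_0=Y(s_0)$, $o=c(s_0)$ and $D_s=d(c(s),o)$. We first show that
\begin{equation}\label{eq:crude}
D_s^q\le2^{q+2}Y(s).
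\end{equation}
This is trivial if $D_s^q<\delta$. Otherwise, add \eqref{eq:scale} for $s$ and for $s_0$ at $\sigma=D_s^q$. Every action is at distance at least $D_s/2$ from $c(s)$ or from $o$, so $2^{-q}D_s^q\le2Y(s)+4\gamma D_s^q$. Since $4\gamma\le2^{-q-1}$, this gives \eqref{eq:crude}.

Now set $r=(Y_0/\zeta)^{1/q}$ and $\sigma=(2r/\zeta)^q$, so that $\sigma\ge\delta$ and $2\gamma\sigma=\zeta Y_0/2$. Define $\lambda$ by drawing $a\sim\lambda^\sigma$ and replacing it with $o$ if $d(a,o)>r$. By \eqref{eq:scale} for $s_0$ and Markov's inequality, a replacement occurs with probability at most $(Y_0+2\gamma\sigma)/r^q\le2\zeta$. We distinguish two cases.

\textbf{Near states: $D_s\le r/\zeta$.} An action that is not replaced has $\ell(s,a)\le\sigma$, and $o$ has loss $D_s^q$. By \eqref{eq:scale} and \eqref{eq:crude},
\[
\ell(s,\lambda)\le Y(s)+\zeta Y_0/2+2\zeta D_s^q\le\big(1+(2^{q+3}+1)\zeta\big)Y(s).
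\]

\textbf{Far states: $D_s>r/\zeta$.} Every action drawn from $\lambda$ is within $r$ of $o$, so $\ell(s,\lambda)\le(1+\zeta)^qD_s^q$. To bound $D_s^q$, let $\sigma'=D_s^q\ge\delta$ and draw $a\sim\lambda^{\sigma'}$. By \eqref{eq:scale} for $s_0$,
\[
\Pr\big(d(a,o)>\zeta D_s\big)\le\frac{Y_0+2\gamma D_s^q}{(\zeta D_s)^q}\le\frac{Y_0}{r^q}+\frac{2\gamma}{\zeta^q}\le2\zeta .
\]
Outside this event, $d(c(s),a)\ge(1-\zeta)D_s$. Thus \eqref{eq:scale} for $s$ gives
\[
Y(s)\ge\big((1-2\zeta)(1-\zeta)^q-2\gamma\big)D_s^q\ge\big(1-(q+3)\zeta\big)D_s^q .
\]
Hence $\ell(s,\lambda)\le(1+\zeta)^qY(s)/(1-(q+3)\zeta)$, which is at most $(1+C_q\zeta)Y(s)$ for a suitable $C_q$.
\end{proof}

Combining these lemmas with Theorem~\ref{th:margin} gives our main result.

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as:ci} holds and that $\ell$ is a metric loss with fixed exponent $q$. Let $\epsilon,\delta,\xi\in(0,1)$. With suitable parameters, Algorithm~\ref{alg:main} uses
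\[
O\big(k\,\epsilon^{-(q+3)}\log(2N/\delta)\big)
\]
sensors, or $O(k\,\epsilon^{-2}\log(2N/\delta))$ for the classification loss, and has the following guarantees.
\begin{itemize}
\item[(a)] In set mode, with probability at least $1-\xi$, it returns a set with
\[
R(\A)\le(1+\epsilon)\Rs+\delta .
\]
Its running time is polynomial in the input size, $1/\epsilon$, $1/\delta$ and $\log(1/\xi)$.
\item[(b)] In adaptive mode, its risk is at most $(1+\epsilon)\Ra+\delta$. Its running time is polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
Run the algorithm with $\epsilon/3$ and $\delta/3$ in place of $\epsilon$ and $\delta$. For classification, take $\gamma=\epsilon/8$, so that $1/(1-2\gamma)\le1+\epsilon/3$. Otherwise, take $\zeta=\min\{1/(2q+6),\epsilon/(3C_q)\}$ and $\gamma=(\zeta/2)^{q+2}$.

Lemma~\ref{lem:class} or~\ref{lem:metric} provides a mixed action that depends only on the readings and has loss at most $(1+\epsilon/3)(\mathrm{ex}(S)+\delta/3)$. By Theorem~\ref{th:margin}, its expected loss is at most
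\[
(1+\epsilon/3)\big((1+\epsilon/3)R^*+2\delta/3\big)\le(1+\epsilon)R^*+\delta .
\]
The Bayes action does no worse. The number of sensors is at most the value of $K$ in \eqref{eq:par}.
\end{proof}

\section{Hardness Bounds}

In this section, we show that neither the logarithmic factor nor the restriction on the loss can simply be dropped. We use two known results, each valid for every fixed $\alpha\in(0,1)$.

First, it is NP-hard to approximate set cover on a universe of size $v$ within $(1-\alpha)\ln v$ \citep[Corollary~1.5]{ds}.

Second, an instance of \emph{Min-Rep} is a bipartite graph on $v$ vertices in which each side is partitioned into groups. A \emph{superedge} is a pair of groups joined by an edge. The task is to find a smallest vertex set that contains both ends of some edge of every superedge. Approximating it within $2^{\log^{1-\alpha}v}$ is NP-hard under quasi-polynomial-time reductions \citep{kor}.

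\begin{theorem}\label{th:hard}
Fix $\alpha\in(0,1)$, and consider instances with deterministic sensors and $\Rs=0$.
\begin{itemize}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time method, adaptive or not, achieves risk at most $1/(4N)$ for binary classification with at most $(1-\alpha)k\ln N$ sensors.
\item[(b)] Unless NP has randomized quasi-polynomial-time algorithms, no randomized polynomial-time method finds, with probability $2/3$ and for every loss with values in $\{0,1\}$, a set of at most $k\,2^{\log^{1-\alpha}N}$ sensors with risk less than $1/N$.
\end{itemize}
\end{theorem}

\begin{proof}
In both parts the prior is uniform, and we try every $k$ and keep the smallest feasible solution found.

(a) We use the standard reduction from set cover. The states are the elements of the universe and one extra state $\bot$. The target is whether $S=\bot$. Each set is a sensor that reports whether it contains $S$. A cover has risk zero. Conversely, for fixed random bits the error of a method is a multiple of $1/N$, so it is zero with probability at least $3/4$. In that event, the sensors read in state $\bot$ form a cover, since an uncovered element would produce the same run as $\bot$. As $N=v+1$, this contradicts the first hardness result.

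(b) Given a Min-Rep instance, let the states be the pairs $(e,x)$, where $e$ is a superedge and $x$ is a vertex or $\bot$. Each vertex $x'$ is a sensor that reports $e$ and whether $x=x'$. There are two kinds of action:
\begin{itemize}
\item Each state with $x\ne\bot$ has an action with loss zero in that state alone.
\item Each edge $\{x_1,x_2\}$ of a superedge $e$ is an action with loss zero exactly in the states $(e,x)$ with $x\notin\{x_1,x_2\}$.
\end{itemize}
A nonempty set $\A$ either identifies the state or leaves the possibilities $\{(e,x):x\notin\A\}$, which include $(e,\bot)$. These possibilities share an action of loss zero exactly when some edge of $e$ has both ends in $\A$. Thus $R(\A)=0$ if $\A$ is feasible for Min-Rep, and $R(\A)\ge1/N$ otherwise, including when $\A=\emptyset$. Since $N\le v^2(v+1)$, the claim follows from the second hardness result, applied with $\alpha/2$.
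\end{proof}

\section{Related Work}

Most guarantees for sensor selection concern information gain \citep{kg,swo,chkk}. Bounds for other objectives often depend on a \emph{submodularity ratio} \citep{dk,bgs}, which varies with the instance and can be arbitrarily small. Theorem~\ref{th:main} has no such parameter.

The closest work is on adaptive classification. \citet{gkr} give a logarithmic guarantee for noiseless tests, and \citet{jav} treat overlapping decision regions. Noise can be absorbed into the state, but the guarantee then depends on the least likely joint outcome of all tests. \citet{chk} avoid this for binary tests whose noise rates $\epsilon_i$ do not depend on the state. They reach error $\delta$ with
\[
O\Big(\frac{k}{\min_i(1-2\epsilon_i)^2}\,\log^2\frac{kN}{\delta}\,\log^2\frac N\delta\Big)
\]
tests, provided that $k$ tests can reach error $O(\delta/(\log N\log(1/\delta))^2)$. By contrast, Theorem~\ref{th:main}(b) reaches error $\delta$ with $O(k\log(N/\delta))$ tests under arbitrary noise, provided only that $k$ tests can reach error $\delta/2$. Other logarithmic guarantees assume repeatable tests \citep{gjl} or particular noise models \citep{jnnr}. Some of these works bound the expected number of tests, whereas we bound the maximum number.

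Our method draws on several existing ideas. The weight update comes from boosting \citep{fs}. At a single scale, $\Psi$ is the capped exponential potential of MadaBoost \citep{dw}, and similar caps are used in smooth boosting \citep{ser}. \citet{pz} use capped multiplicative weights to obtain a logarithmic competitive ratio in agnostic active learning, which is a different model. Controlling posteriors through square roots of likelihood ratios is familiar from Bayesian consistency \citep{wal}. To our knowledge, the new steps are to place the posterior inside the boosting weight, so that information pays for loss in Lemma~\ref{lem:step}, and to share one cap among all scales.

\section{Applications to Estimation and Tracking}

The analysis extends to weighted averages of losses. Suppose that the agent takes one action for each of several metric losses $\ell^{(1)},\ell^{(2)},\dots$ with a common exponent, and pays
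\[
\sum_r\alpha_r\,w_r(S)\,\ell^{(r)}(S,a_r),
\]
where $\alpha$ is a probability vector and $w_r(s)\in[0,1]$.

\begin{corollary}\label{cor:sum}
Theorem~\ref{th:main} holds for such averages, with the same number of sensors.
\end{corollary}

\begin{proof}
Keep a separate $u$ for each $r$. In the formulas for $a_j$, $g_i$ and $\rho$, replace $p(s)$ by $p(s)w_r(s)$, leaving $m_j$ and $\nu_i$ as defined. Select sensors by the $\alpha$-average of their scores, and use the potential $\sum_r\alpha_r\E[w_r(S)\Psi(m^{(r)}(S))]$. Lemmas~\ref{lem:step} and~\ref{lem:bench} were obtained by summing inequalities that hold in each state, and the $\theta_i$ do not depend on $r$. Both therefore hold for the weighted average. The initial potential is still at most $\delta/2$. The lower bound on the final potential and Lemmas~\ref{lem:class} and~\ref{lem:metric} also hold in each state.
\end{proof}

\begin{corollary}\label{cor:est}
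The guarantees of Theorem~\ref{th:main} hold, with running time polynomial in $1/\delta$ in both modes, for:
\begin{itemize}
\item[(a)] the mean squared error per coordinate of a target $c(S)\in[0,1]^M$, with $O(k\epsilon^{-5}\log(2N/\delta))$ sensors;
\item[(b)] the conditional entropy of any target $c(S)$ given the readings, with $O(k\epsilon^{-2}\log(2N/\delta))$ sensors.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Use one loss per coordinate. Its actions are the target's values and a grid of spacing $\sqrt\delta$. Rounding the benchmark's posterior mean to the grid adds at most $\delta/4$ to its risk. Apply Corollary~\ref{cor:sum} with $\delta/2$.

(b) For $x\in[0,1]$,
\[
-x\ln x=\int_0^1\frac{\min\{(1-\tau)x,\ \tau(1-x)\}}{\tau}\,d\tau .
\]
Let $x$ be the posterior probability that $c(S)$ takes a given value. The numerator is then the posterior risk of deciding whether it does, when a miss costs $1-\tau$ and a false alarm costs $\tau$. This is a weighted classification loss.

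The integrand lies in $[0,1]$ and is non-increasing in $\tau$. Its Riemann sum at $\tau=1/G,2/G,\dots,1$ therefore underestimates the integral by at most $1/G$. Take $G=\lceil2N/\delta\rceil$ and sum over the at most $N$ values of the target. This yields a combination of weighted classification risks, with coefficients summing to at most $N(1+\ln G)$, that underestimates the conditional entropy by at most $\delta/2$. Normalize it and apply Corollary~\ref{cor:sum} with additive error $\delta/(2N(1+\ln G))$.
\end{proof}

Finally, we consider tracking. Let $S_0,\dots,S_T$ be a Markov chain on $N$ states with known transition matrix $P$ and known $S_0$. At each time $t\ge1$, the agent selects a set of sensors using everything it has seen, receives fresh readings of $S_t$ as in Assumption~\ref{as:ci}, and predicts $S_t$. Let $F^*$ be the least probability of making any mistake, over all closed-loop policies that use $k$ sensors per step.

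\begin{corollary}\label{cor:track}
With probability at least $1-\xi$, and in time polynomial in the input size, $T$, $1/\epsilon$, $1/\delta$ and $\log(1/\xi)$, one can compute a policy that uses $O(k\epsilon^{-2}\log(2NT/\delta))$ sensors per step and makes a mistake with probability at most $(1+\epsilon)F^*+\delta$.
\end{corollary}

\begin{proof}
Until its first mistake, an agent's last prediction is the previous state. Hence $F^*=F_0(S_0)$, where $F_T=0$ and
\[
F_t(s)=\min\E\big[\mathbf 1[a^*\ne S']+\mathbf 1[a^*=S']F_{t+1}(S')\big].
\]
Here $S'\sim P(\cdot\mid s)$, and the minimum is over sets of at most $k$ sensors and predictions $a^*$ made from them.

Let $\delta'=\delta/(3T)$ and $V_T=1$, and work backwards. For each $s$, apply Corollary~\ref{cor:sum} in set mode with prior $P(\cdot\mid s)$, classification of $S'$ with weight $V_{t+1}$, and additive error $\delta'$. This gives a set and its Bayes prediction $\hat a$. Let $V_t(s)\in[0,1]$ be a sample estimate of $\E[V_{t+1}(S')\mathbf 1[\hat a=S']]$ that is accurate to $\delta'$. By a union bound, all of these calls can be made to succeed with probability $1-\xi$. For the optimal $a^*$,
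\[
1-V_t(s)\le\E\big[1-V_{t+1}(S')+(1+\epsilon)V_{t+1}(S')\mathbf 1[a^*\ne S']\big]+2\delta' .
\]
The expression inside the expectation is at most $1+\epsilon$ if $a^*\ne S'$, and it equals $1-V_{t+1}(S')$ otherwise. By induction,
\[
1-V_t\le(1+\epsilon)F_t+2(T-t)\delta' .
\]
Our policy uses the set and prediction rule computed for its own last prediction. By a second induction, its probability of making no further mistake from state $s$ at time $t$ is at least $V_t(s)-(T-t)\delta'$. Taking $t=0$ completes the proof.
\end{proof}

\section{Conclusions \& Future Work}

We presented boosted greedy selection. For explicit models with conditionally independent sensors and a metric loss, it achieves a risk of at most $1+\epsilon$ times the optimum plus $\delta$, at the price of a factor logarithmic in $N/\delta$ in the number of sensors. The guarantee holds for both fixed sets and adaptive policies, and it places no condition on the noise.

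Several questions remain. Our running time is polynomial in the number of states. When the prior is a particle set, $N$ is the number of particles and the guarantee is relative to that prior, so we have not addressed the error of the particle approximation itself. Our lower bound on the logarithmic factor concerns $\delta=1/(4N)$, and we do not claim that the bounds are optimal for constant $\delta$ or in their dependence on $\epsilon$. Finally, Corollary~\ref{cor:track} bounds the probability of any mistake. It does not bound the expected number of mistakes, for which a policy must also plan how to recover a lost target.

\end{document}
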